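\documentclass[12pt]{amsart}

\usepackage{amsthm,amssymb}
\usepackage[margin=2.4cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{\underline{\beta}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Inertia and over-relaxation on Hadamard manifolds]{Inertia without summability and the limits of over-relaxation for strongly quasiconvex equilibrium problems on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the relaxed-inertial proximal point algorithm for pseudomonotone, strongly quasiconvex equilibrium problems on Hadamard manifolds. Despr\'es and Pischke recently stated a sublinear rate for this method, assuming that the inertia terms along the generated sequence are summable. We prove linear convergence with no assumption on the generated sequence, under one explicit inequality between the parameters. The result needs no lower curvature bound, holds over all Hadamard spaces, and its range of inertia and relaxation parameters is asymptotically exact. For arbitrary inertia parameters in $[0,1]$, we replace summability by a necessary and sufficient condition and the term $\varepsilon^{-2}$ in the previous rate by $\log(1/\varepsilon)$, on a closed range of step sizes that had been left open. In curved spaces this requires an extra bound on the over-relaxation, which always admits factors up to $3/2$. A periodic orbit on a small perturbation of the hyperbolic plane shows that this bound is optimal up to a constant. In particular, the earlier theorems do not hold in the generality in which they were stated.
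\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Let $K$ be a subset of a space $X$ and let $f:K\times K\to\R$. The equilibrium problem
\begin{equation*}
\text{find }x^*\in K\text{ with }f(x^*,y)\geq 0\text{ for all }y\in K\tag{EP}\label{EP}
\end{equation*}
is a common format for minimization problems and variational inequalities. We are interested in the case where $f$ is pseudomonotone, satisfies a Lipschitz-type condition with constant $\eta$, and is strongly quasiconvex in the sense of Polyak \cite{Polyak}, with modulus $\gamma$, in its second argument. Building on Lara's work on minimization \cite{Lara}, Iusem and Lara \cite{IL} solved such problems over $\R^d$ by a proximal point method. This was carried over to Hadamard spaces by Despr\'es and Pischke \cite{DP1}, following Pischke \cite{Pischke}.

Two classical modifications of proximal methods are inertia \cite{AA} and over-relaxation \cite{EB}. Grad, Lara and Marcavillaca \cite{GLM} added both to the method of \cite{IL}. On a Hadamard manifold, their algorithm was formulated by Despr\'es and Pischke \cite{DP2} as
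\[
\begin{cases}
y_k:=\exp_{x_k}(-\alpha_k\exp^{-1}_{x_k}x_{k-1}),\\
z_k\in\argmin_{x\in K}\left\{f(y_k,x)+\frac{1}{2\beta_k}d^2(y_k,x)\right\},\\
x_{k+1}:=\exp_{z_k}((1-\rho_k)\exp^{-1}_{z_k}y_k),
\end{cases}\tag{RIPPA}\label{RIPPA}
\]
with $\alpha_k\in[0,\alpha]$ and $\rho_k\in[1-\rho,1+\rho]$. The main result of that paper \cite[Theorems 4.12 and 4.24]{DP2} concerns step sizes $\frac{1}{\gamma-8\eta}\leq\beta_k\leq e\leq\frac1{4\eta}$ which stay away from one of the endpoints $\frac1{\gamma-8\eta}$ and $e$, together with $\alpha<1$ and $\rho\leq1-4\eta e$. It asserts that if
\begin{equation*}
\sum_{k=0}^\infty\alpha_kd^2(x_k,x_{k-1})<+\infty\tag{$\Sigma$}\label{Sum}
\end{equation*}
with a rate of convergence $M$, then the iterates are $\varepsilon$-close to the solution after $\lceil C/\varepsilon^2\rceil+M(E\varepsilon^2)+2$ steps, for explicit constants $C$ and $E$.

The hypothesis \eqref{Sum} refers to the very sequence whose behavior one wants to predict. It can be enforced by damping $\alpha_k$ during the run, but the a priori criterion offered in \cite{DP2,GLM} only covers nondecreasing $\alpha_k$ below a threshold which is less than $1/3$. There is also a geometric difficulty. Both extrapolations in \eqref{RIPPA} are estimated in \cite{DP2} by an inequality which is an identity in flat spaces but fails under negative curvature (see Remark \ref{rem:reverse}). So it remains to be determined how much inertia and over-relaxation a curved space allows.

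\subsection{The contributions of the present paper and related work}

Write $\ub>0$ for a lower bound on the step sizes. We obtain three results.

\emph{Linear convergence without summability.} Our main result, Theorem \ref{thm:main}, dispenses with \eqref{Sum}. For explicit constants $A,m$ depending only on $\gamma,\eta,\ub,e$, the method converges linearly as soon as
\[
(\alpha+\rho+\alpha\rho)^2<m\left(A-\rho^2-2\alpha\rho(1+\rho)\right).
\]
The rate is explicit and independent of the space, and the parameters may vary arbitrarily within their bounds. The theorem holds on closed convex subsets of arbitrary Hadamard spaces. It is non-vacuous whenever $\gamma>2\eta$, whereas \cite{DP2,GLM} need $\gamma>12\eta$. In particular (Corollary \ref{cor:main}):
\begin{itemize}
\item Without relaxation, every $\alpha\leq\max\{1/2,\sqrt{1-4\eta e}\}$ is allowed throughout the step size range of \cite{DP2}. For minimization problems, every $\alpha<\sqrt{\gamma\ub}$ is allowed.
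\item Every pair $(\alpha,\rho)$ with $\rho(1+2\alpha)<1$ is allowed once $\gamma\ub$ is large and $\eta e$ is small. For every other pair, the method can cycle already on $\R$ (Proposition \ref{prop:line}).
\end{itemize}

\emph{Arbitrary inertia.} Theorem \ref{thm:cond} treats all $\alpha_k\in[0,1]$ and the closed range $\frac1{\gamma-8\eta}\leq\beta_k\leq e\leq\frac1{4\eta}$, which is left open in \cite[Section 4.1]{DP2}. The method converges to the solution if, and only if, $\alpha_kd(x_k,x_{k-1})\to0$, and under \eqref{Sum} it has a rate of the form
\[
O(\log(1/\varepsilon))+M(E\varepsilon^2).
\]
Over Hilbert spaces this holds for all relaxation parameters admitted in \cite{DP2}. Over Hadamard manifolds we additionally require $\sup_k\rho_k<2-2/(3+\gamma\ub)$, which is automatic if $\rho_k\leq3/2$.

\emph{The limit of over-relaxation.} Such a requirement cannot be avoided. In Theorem \ref{thm:cycle} we construct a strongly convex function on a surface with curvature close to $-1$ for which \eqref{RIPPA} has a cycle of length three, with $\alpha_k=0$ and $\rho_k\leq2-c_0/(\gamma\ub)$. The example meets all hypotheses of \cite[Theorems 4.12 and 4.24]{DP2}, so these are false as stated. It also shows that the safe amount of over-relaxation on general Hadamard manifolds is $2-\Theta(1/(\gamma\ub))$. We do not determine the constant hidden here.

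Our estimates for the proximal step refine those of \cite{DP1,DP2,GLM,IL}, and we use the same case distinction as these works. An additional ingredient is a version for bifunctions of the quadratic growth of strongly quasiconvex functions with constant $\gamma/4$, as found in \cite{HL,NS}. In linear spaces, linear rates are known for the proximal point method for strongly (star) quasiconvex minimization \cite{KL} and for inertial iterations of quasi-contractions \cite{MFP}. Energies combining $d^2(x_k,x^*)$ and $d^2(x_k,x_{k-1})$ are also standard there (see \cite{AA,MFP}). Their usual analysis expands $\|y_k-x^*\|^2$, and this is the step that breaks down under curvature. We replace it by a weighted quadrilateral inequality, which does not involve the direction of the extrapolation. Finally, it is known that reflections in convex sets need not be nonexpansive outside of constant curvature (see \cite{BPS,FN}), and this suggested our counterexample. That fact alone does not prevent the iteration of a single strongly convex function from converging.

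\subsection{Outline of the present paper}

Section \ref{sec:prelim} collects the geometric tools. Section \ref{sec:alg} fixes the assumptions on the bifunction and introduces a metric form of the algorithm. The convergence theorems are proved in Section \ref{sec:conv}, and Section \ref{sec:sharp} contains the two periodic examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard spaces and manifolds}

We use \cite{Bacak,BH} as general references. A Hadamard space is a complete geodesic metric space $(X,d)$ in which
\begin{equation*}
d^2((1-t)x\oplus ty,w)\leq(1-t)d^2(x,w)+td^2(y,w)-t(1-t)d^2(x,y)\tag{CN}\label{CN}
\end{equation*}
for all $x,y,w\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point at distance $td(x,y)$ from $x$ on the (unique) geodesic segment $[x,y]$. In such a space, the distance to a nonempty closed convex set is a convex function, and the metric projection onto the set is nonexpansive. Examples are Hilbert spaces and Hadamard manifolds, i.e.\ complete simply connected Riemannian manifolds with sectional curvature at most $0$. On the latter, $t\mapsto\exp_x(t\exp_x^{-1}y)$ runs through the geodesic line determined by $x\neq y$ with speed $d(x,y)$. In a Hilbert space we read $\exp_x\xi$ as $x+\xi$.

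The inertia terms will be controlled by the following well-known weighted quadrilateral inequality.

\begin{lemma}[{cf.\ \cite[Section 2]{Sturm}}]\label{lem:quad}
For points $p,x,y,z$ of a Hadamard space and $\tau,u\in[0,1]$:
\begin{align*}
\tau(1-\tau)d^2(y,p)+u(1-u)d^2(z,x)&\leq(1-u)\left((1-\tau)d^2(x,p)+\tau d^2(x,y)\right)\\
&\quad+u\left((1-\tau)d^2(z,p)+\tau d^2(z,y)\right).
\end{align*}
\end{lemma}
\begin{proof}
Put $w:=(1-\tau)p\oplus\tau y$. Then
\[
u(1-u)d^2(z,x)\leq u(1-u)(d(w,x)+d(w,z))^2\leq(1-u)d^2(w,x)+ud^2(w,z).
\]
Now apply \eqref{CN} to both terms on the right.
\end{proof}

\begin{remark}\label{rem:reverse}
On a Hadamard manifold, let $z:=\exp_x(-t\exp_x^{-1}y)$ with $t\in(0,1]$ and $x\neq y$. Then $x=\frac1{1+t}z\oplus\frac t{1+t}y$, and so \eqref{CN} gives
\[
d^2(z,w)\geq(1+t)d^2(x,w)-td^2(y,w)+t(1+t)d^2(x,y).
\]
In the hyperbolic plane this is strict whenever $w$ is not on the line through $x$ and $y$. The opposite inequality, stated as \cite[Lemma 2.2]{DP2} and quoted there from earlier literature, therefore fails in general. We use neither that lemma nor its consequences.
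\end{remark}

\subsection{Quasiconvexity and proximal maps}

Let $K$ be a convex subset of a Hadamard space. A function $h:K\to\R$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ if
\[
h((1-t)x\oplus ty)\leq\max\{h(x),h(y)\}-t(1-t)\frac\gamma2d^2(x,y)
\]
for all $x,y\in K$ and $t\in[0,1]$. It is \emph{strongly convex} if this holds with $(1-t)h(x)+th(y)$ in place of the maximum. For $\beta>0$, we write
\[
\Prox_{\beta h}(y):=\argmin_{x\in K}\left\{h(x)+\frac1{2\beta}d^2(y,x)\right\}.
\]

\section{Relaxed-inertial proximal point algorithms on Hadamard spaces}\label{sec:alg}

Let $K$ be a nonempty closed convex subset of a Hadamard space $X$. We keep the labels of \cite{DP2} for the assumptions on $f:K\times K\to\R$:
\begin{enumerate}
\item[$(A2)$] For all $x,y\in K$, if $f(x,y)\geq0$ then $f(y,x)\leq0$.
\item[$(A4)$] Each $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma>0$.
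\item[$(A5)$] For some $\eta>0$ and all $x,y,z\in K$:
\[
f(x,z)-f(x,y)-f(y,z)\leq\eta\left(d^2(x,y)+d^2(y,z)\right).
\]
\end{enumerate}
Taking $x=y=z$ in $(A5)$ and then using $(A2)$ shows $f(x,x)=0$. The solution set $S(K,f)$ of \eqref{EP} has at most one element \cite[Lemma 3.2]{DP1}. We speak of a \emph{minimization problem} if $f(x,y)=h(y)-h(x)$ for a strongly quasiconvex $h$. In that case all three assumptions hold, with every $\eta>0$.

Fix $\alpha>0$, $\rho\in[0,1)$, step sizes $\beta_k\geq\ub>0$ and points $x_{-1},x_0\in K$. Whenever we refer to \eqref{RIPPA}, it is understood that $X$ is a Hadamard manifold or a Hilbert space, that $K$ contains the geodesic line through any two of its points, and that $\alpha_k\in[0,\alpha]$ and $\rho_k\in[1-\rho,1+\rho]$. Its iterates satisfy
\[
d(y_k,x_k)=\alpha_kd(x_k,x_{k-1})\quad\text{and}\quad d(x_{k+1},z_k)=|1-\rho_k|\,d(y_k,z_k).
\]
Hence \eqref{RIPPA} is an instance of the following metric scheme, which makes sense for all $X$ and $K$:
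\[
\begin{cases}
y_k\in K\text{ with }d(y_k,x_k)\leq\alpha\,d(x_k,x_{k-1}),\\
z_k\in\Prox_{\beta_kf(y_k,\cdot)}(y_k),\\
x_{k+1}\in K\text{ with }d(x_{k+1},z_k)\leq\rho\,d(y_k,z_k).
\end{cases}\tag{MRIPPA}\label{MRIPPA}
\]

\begin{remark}
For an arbitrary closed convex subset $K$ of a Hadamard manifold, one may follow the first and third steps of \eqref{RIPPA} by the projection onto $K$. As the projection is nonexpansive, the result is again an instance of \eqref{MRIPPA}. So our main theorem is not confined to the affine constraint sets of \cite{DP2,GLM}.
\end{remark}

\begin{remark}
As in \cite{DP2}, our theorems assume that a solution and the points $z_k$ exist, and need no continuity beyond that. If $f$ is upper semicontinuous in its first and lower semicontinuous in its second argument, then $S(K,f)\neq\emptyset$ by \cite[Theorem 3.9]{DP1}, and $z_k$ exists for $\beta_k\leq\frac1{4\eta}$ by \cite[Proposition 4.4]{DP1}.
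\end{remark}

\section{Quantitative convergence theorems}\label{sec:conv}

\subsection{Key assumptions}

Throughout this section, $f$ satisfies $(A2)$, $(A4)$ and $(A5)$, and $S(K,f)=\{x^*\}$. By $(A2)$, we have $f(z,x^*)\leq0$ for all $z\in K$. We consider a closed and a wide range of step sizes:
\begin{enumerate}
\item[$(C1)^c$] $\gamma>8\eta$ and $\frac1{\gamma-8\eta}\leq\ub\leq\beta_k\leq e\leq\frac1{4\eta}$ for all $k\in\N$.
\item[$(C1)^w$] $0<\ub\leq\beta_k\leq e$ for all $k\in\N$, and $\nu:=\sqrt{2\eta(1+(\gamma+2\eta)e)/\gamma}<1$.
\end{enumerate}
The conditions $(C1)^l$ and $(C1)^u$ of \cite{DP2} arise from $(C1)^c$ by keeping $\beta_k$ at a positive distance from $e$ or from $\frac1{\gamma-8\eta}$, respectively. Condition $(C1)^c$ implies $\gamma\ub>1$ and $\gamma\geq12\eta$. It hence also implies $(C1)^w$, as $\nu^2\leq\frac12+\frac{3\eta}\gamma\leq\frac34$. Condition $(C1)^w$ can be met whenever $\gamma>2\eta$. The assumption on the relaxation made in \cite{DP2,GLM} is
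\begin{enumerate}
\item[$(C2)$] $\rho\leq1-4\eta e$.
\end{enumerate}

We call $(A,m)$ an \emph{admissible pair} if it appears in a row of the following table whose hypothesis is satisfied.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
&\text{hypothesis}&A&m\\\hline
(P1)&(C1)^w&1-\nu&(1-\nu)\gamma\ub\\
(P2)&(C1)^c&1-4\eta e&(1+\gamma\ub)/2\\
(P3)&(C1)^c&1-3\eta e&5/12\\
(P4)&(C1)^c&1/4&\min\{\gamma\ub,13/12\}\\
(P5)&\text{minimization problem}&1&\gamma\ub
\end{array}
\]
In all cases $0\leq A\leq1$ and $m>0$. The condition which will take the place of both $(C2)$ and \eqref{Sum} is:
\begin{enumerate}
\item[$(C4)$] $(\alpha+\rho+\alpha\rho)^2<m\left(A-\rho^2-2\alpha\rho(1+\rho)\right)$ for an admissible pair $(A,m)$.
\end{enumerate}

\subsection{Basic lemmas}

We first sharpen the inequality $f(z,x^*)\leq0$. For minimization problems over linear spaces, the next lemma reduces to the growth estimate of \cite{HL,NS}.

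\begin{lemma}\label{lem:growth}
For all $z\in K$: $f(z,x^*)\leq-\left(\frac\gamma4-\eta\right)d^2(z,x^*)$.
\end{lemma}
\begin{proof}
Let $b:=d(z,x^*)$, $N:=2^n$ and $w_i:=(1-\frac iN)z\oplus\frac iNx^*$ for $0\leq i\leq N$. For $i<N$, we have $w_{i+1}=(1-t)w_i\oplus tx^*$ with $t=\frac1{N-i}$. Since $f(w_i,w_i)=0$ and $f(w_i,x^*)\leq0$, assumption $(A4)$ gives
\[
f(w_i,w_{i+1})\leq-\frac\gamma2\cdot\frac{N-i-1}{N^2}\,b^2.
\]
Now bisect $[z,x^*]$ in $n$ rounds, applying $(A5)$ at every new midpoint. The $j$-th round produces $2^j$ segments of length $2^{-j}b$ and so contributes an error of at most $2^{-j}\eta b^2$. Therefore
\[
f(z,x^*)\leq\sum_{i=0}^{N-1}f(w_i,w_{i+1})+\eta b^2\leq-\frac\gamma4\left(1-\frac1N\right)b^2+\eta b^2,
\]
and we let $n\to\infty$.
\end{proof}

The following lemma contains everything that we need to know about the proximal step.

\begin{lemma}[{refining \cite[Proposition 6]{GLM}}]\label{lem:prox}
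Let $(A,m)$ be an admissible pair, $k\in\N$, $y\in K$ and $z\in\Prox_{\beta_kf(y,\cdot)}(y)$. Then
\[
A\,d^2(y,z)+(1+m)\,d^2(z,x^*)\leq d^2(y,x^*).
\]
\end{lemma}
\begin{proof}
Write $\beta:=\beta_k$, $a:=d(y,z)$, $b:=d(z,x^*)$ and $c:=d(y,x^*)$. For $t\in(0,1]$, let $w_t:=(1-t)z\oplus tx^*$. The minimality of $z$ and \eqref{CN} give
\[
2\beta f(y,z)+a^2\leq2\beta f(y,w_t)+(1-t)a^2+tc^2-t(1-t)b^2,
\]
that is
\begin{equation}\label{eq:min}
a^2+(1-t)b^2\leq c^2+\frac{2\beta}t\left(f(y,w_t)-f(y,z)\right).
\end{equation}

We begin with $(P1)$ and $(P5)$. By $(A5)$, and by $(A4)$ for $f(z,\cdot)$,
\[
f(y,w_t)-f(y,z)\leq f(z,w_t)+\eta(a^2+t^2b^2)\leq-t(1-t)\frac\gamma2b^2+\eta(a^2+t^2b^2).
\]
Inserting this into \eqref{eq:min} yields
\begin{equation}\label{eq:wide}
\left(1-\frac{2\eta\beta}t\right)a^2+\big(1+\gamma\beta-t(1+\gamma\beta+2\eta\beta)\big)b^2\leq c^2.
\end{equation}
Under $(C1)^w$, take $t:=2\eta\beta/\nu$. Then $t(1+\gamma\beta+2\eta\beta)\leq\nu\gamma\beta$, so that $t<1$, and \eqref{eq:wide} gives the claim for $(P1)$. For a minimization problem, we may let first $\eta\to0$ and then $t\to0$ in \eqref{eq:wide}, which gives the claim for $(P5)$.

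Now assume $(C1)^c$. We show that for all $t\in(0,1]$:
\begin{equation}\label{eq:closed}
\left(1-\frac{2\eta\beta}t\right)a^2+\min\left\{1+\gamma\beta,\ (1-t)(1+\gamma\beta)+\frac1{2t}\right\}b^2\leq c^2.
\end{equation}

\textbf{Case 1:} $f(y,x^*)\leq f(y,z)$. By $(A4)$, we have $f(y,w_t)-f(y,z)\leq-t(1-t)\frac\gamma2b^2$. Letting $t\to0$ in \eqref{eq:min} gives $a^2+(1+\gamma\beta)b^2\leq c^2$, which implies \eqref{eq:closed}.

\textbf{Case 2:} $f(y,x^*)>f(y,z)$. By $(A4)$, $(A5)$ and Lemma \ref{lem:growth},
\begin{align*}
f(y,w_t)-f(y,z)+t(1-t)\frac\gamma2b^2&\leq f(y,x^*)-f(y,z)\\
&\leq f(z,x^*)+\eta(a^2+b^2)\leq\eta a^2-\frac{\gamma-8\eta}4b^2.
\end{align*}
As $(\gamma-8\eta)\beta\geq1$, inserting this into \eqref{eq:min} gives \eqref{eq:closed}.

It remains to choose $t$, keeping in mind that $\gamma\beta>1$. For $t=\frac12$, the minimum in \eqref{eq:closed} equals $(3+\gamma\beta)/2$, which settles $(P2)$. For $t=\frac23$, it is at least $\frac23+\frac34=\frac{17}{12}$, which settles $(P3)$. For $t=\frac83\eta\beta\leq\frac23$, the coefficient of $a^2$ is $\frac14$. Moreover $\gamma\beta\geq1+8\eta\beta=1+3t$, so that
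\[
(1-t)(1+\gamma\beta)+\frac1{2t}\geq2+(t-3t^2)+\frac1{2t}\geq2-\frac23+\frac34=\frac{25}{12}.
\]
This settles $(P4)$.
\end{proof}

\subsection{Convergence under condition $(C4)$}

Fix a pair $(A,m)$ as in $(C4)$ and set
\begin{equation}\label{eq:const}
\sigma:=\alpha+\rho+\alpha\rho,\qquad A':=\frac{Am-\rho\sigma(1+m)}{m(1+\rho)^2},\qquad m':=\frac{m(\sigma-\rho)}{\sigma+\rho m}.
\end{equation}
For $\rho=0$, we just have $(A',m')=(A,m)$. In general, these are the constants with which Lemma \ref{lem:prox} survives the relaxation step.

\begin{lemma}\label{lem:relax}
Suppose that $(C4)$ holds. Then $0<A'\leq1$, $m'>0$ and $\alpha^2<A'm'$. Further, any sequences satisfying \eqref{MRIPPA} fulfill, for all $k\in\N$,
\[
A'd^2(y_k,x_{k+1})+(1+m')d^2(x_{k+1},x^*)\leq d^2(y_k,x^*).
\]
\end{lemma}
\begin{proof}
Clearly $A'\leq A\leq1$. Since $\sigma-\rho=\alpha(1+\rho)>0$, we have $m'>0$, and $(C4)$ reads $Am>\sigma^2+\rho m(2\sigma-\rho)$. Equivalently,
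\[
Am-\rho\sigma(1+m)>(\sigma-\rho)(\sigma+\rho m).
\]
Hence $A'>0$ and $A'm'>(\sigma-\rho)^2/(1+\rho)^2=\alpha^2$.

Let $a:=d(y_k,z_k)$ and $b:=d(z_k,x^*)$. By the triangle and Cauchy-Schwarz inequalities,
\[
d^2(x_{k+1},x^*)\leq(b+\rho a)^2\leq\left(1+\frac{\rho m}\sigma\right)\left(b^2+\frac{\rho\sigma}ma^2\right).
\]
As $1+m'=\sigma(1+m)/(\sigma+\rho m)$, this says that
\[
(1+m')d^2(x_{k+1},x^*)\leq(1+m)b^2+\frac{\rho\sigma(1+m)}ma^2.
\]
From $d(y_k,x_{k+1})\leq(1+\rho)a$, we also get
\[
A'd^2(y_k,x_{k+1})\leq Aa^2-\frac{\rho\sigma(1+m)}ma^2.
\]
Add the last two inequalities and apply Lemma \ref{lem:prox}.
\end{proof}

Lemma \ref{lem:relax} bounds the diagonal $d(y_k,x^*)$ of the quadrilateral $x^*,x_k,y_k,x_{k+1}$ from below. Nonpositive curvature then bounds the other diagonal $d(x_{k+1},x_k)$ from above, and this is the length that drives the next inertia step. That is the idea behind our main theorem.

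\begin{theorem}\label{thm:main}
Let $K$ be a closed convex subset of a Hadamard space and let $f:K\times K\to\R$ satisfy $(A2)$, $(A4)$ and $(A5)$, with $S(K,f)=\{x^*\}$. Suppose that $(C4)$ holds. Let $\{x_k\}_k$, $\{y_k\}_k$ and $\{z_k\}_k$ be generated by \eqref{RIPPA} or, more generally, satisfy \eqref{MRIPPA}. Then all three sequences converge linearly to $x^*$.

More precisely, with $A',m'$ as in \eqref{eq:const}, put
\[
\vartheta:=\frac{\sqrt{A'm'}}\alpha>1,\qquad\omega:=\frac{A'}\vartheta,\qquad\chi:=\frac{1+m'/\vartheta}{1+m'}<1.
\]
Then $\Phi_k:=d^2(x_k,x^*)+\omega d^2(x_k,x_{k-1})$ satisfies $\Phi_{k+1}\leq\chi\Phi_k$, and
\[
\forall k\in\N\ \left(d^2(x_k,x^*),\ d^2(y_k,x^*),\ d^2(z_k,x^*)\leq\left(1+\frac{\alpha^2}\omega\right)\Phi_0\,\chi^k\right).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:relax}, we have $\vartheta>1$, and both $\tau:=\vartheta/(\vartheta+m')$ and $u:=A'(1-\tau)$ lie in $(0,1)$. Multiplying the inequality of that lemma by $\tau(1-\tau)$ gives
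\[
\tau u\,d^2(y_k,x_{k+1})+\tau(1-\tau)(1+m')d^2(x_{k+1},x^*)\leq\tau(1-\tau)d^2(y_k,x^*).
\]
We combine this with Lemma \ref{lem:quad} for $(p,x,y,z)=(x^*,x_k,y_k,x_{k+1})$. The terms $\tau u\,d^2(y_k,x_{k+1})$ cancel, and after dividing by $(1-\tau)(1-u)$ we are left with
\begin{equation}\label{eq:energy}
\frac{\tau(1+m')-u}{1-u}\,d^2(x_{k+1},x^*)+A'd^2(x_{k+1},x_k)\leq d^2(x_k,x^*)+\frac\vartheta{m'}d^2(y_k,x_k).
\end{equation}
Since $d(y_k,x_k)\leq\alpha d(x_k,x_{k-1})$ and $\vartheta\alpha^2/m'=\omega$, the right-hand side is at most $\Phi_k$. For the left-hand side, note that $\tau(1+m')=1/\chi$ and $1<1/\chi<\vartheta$. Therefore
\[
\frac{\tau(1+m')-u}{1-u}\geq\frac1\chi\qquad\text{and}\qquad A'=\vartheta\omega\geq\frac\omega\chi.
\]
So the left-hand side of \eqref{eq:energy} is at least $\Phi_{k+1}/\chi$, which proves $\Phi_{k+1}\leq\chi\Phi_k$.

Finally, $d(z_k,x^*)\leq d(y_k,x^*)$ by Lemma \ref{lem:prox}. Hence each of the three squared distances is at most
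\[
\big(d(x_k,x^*)+\alpha d(x_k,x_{k-1})\big)^2\leq\left(1+\frac{\alpha^2}\omega\right)\Phi_k.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Condition $(C4)$, and with it the conclusion of Theorem \ref{thm:main}, holds in each of the following cases:
\begin{enumerate}
\item[(i)] $(C1)^c$ holds, $\rho=0$ and $\alpha\leq\max\{1/2,\sqrt{1-4\eta e}\}$.
\item[(ii)] The problem is a minimization problem, $\rho=0$ and $\alpha^2<\gamma\ub$.
\item[(iii)] $\rho(1+2\alpha)<1$ and $\Lambda/\gamma\leq\beta_k\leq1/(\Lambda\eta)$ for all $k\in\N$, where $\Lambda$ is a sufficiently large constant depending only on $\alpha$ and $\rho$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\rho=0$, condition $(C4)$ reads $\alpha^2<Am$. So (i) follows from $(P4)$ and $(P2)$, both of which have $m>1$, and (ii) follows from $(P5)$. For (iii), take $\ub=\Lambda/\gamma$ and $e=1/(\Lambda\eta)$. Then $\eta/\gamma\leq\Lambda^{-2}$ and so $\nu^2\leq2\Lambda^{-1}+2\Lambda^{-2}+4\Lambda^{-3}$. In $(P1)$, we thus have $A\to1$ and $m\to\infty$ as $\Lambda\to\infty$, uniformly in $\gamma$ and $\eta$. The claim follows since
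\[
1-\rho^2-2\alpha\rho(1+\rho)=(1+\rho)\big(1-\rho(1+2\alpha)\big)>0.\qedhere
\]
\end{proof}

\begin{remark}
Under $(C4)$, property \eqref{Sum} is a consequence, since $d^2(x_k,x_{k-1})\leq\chi^k\Phi_0/\omega$. The a priori criterion $(C3)$ of \cite{GLM} (see \cite[Remark 4.10]{DP2}) asks for nondecreasing $\alpha_k$ and $\alpha<\xi/(2+\xi)$, where $\xi=(1-4\eta e-\rho)/(1+\rho)$. For $\rho=0$, this threshold is below $1/3$ and vanishes at $e=\frac1{4\eta}$, while that of Corollary \ref{cor:main}, (i) is never below $1/2$. For $\rho=1/3$, it is below $1/5$, while $(C4)$ allows $\alpha=1/2$ for any minimization problem with $\gamma\ub>9/4$.
\end{remark}

\subsection{Convergence under conditions $(C1)^c$ and $(C2)$}

We now return to the parameter range of \cite{DP2}, with both endpoints included. If the inertia parameters are unrestricted, then some assumption on the generated sequence is needed, as Proposition \ref{prop:line} will show. The next theorem identifies the weakest one.

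\begin{theorem}\label{thm:cond}
Let $f$ satisfy $(A2)$, $(A4)$ and $(A5)$, with $S(K,f)=\{x^*\}$. Let $\{x_k\}_k$, $\{y_k\}_k$ and $\{z_k\}_k$ be generated by \eqref{RIPPA}, where $\alpha\leq1$ and $(C1)^c$ and $(C2)$ hold. Assume one of the following, and define $q\in(0,1)$ accordingly:
\begin{enumerate}
\item[(a)] $X$ is a Hadamard manifold and $\sup_k\rho_k<2-\frac2{3+\gamma\ub}$. Put
\[
r:=\max\{0,\sup\nolimits_k\rho_k-1\},\quad q_0:=\sqrt{r+\tfrac2{3+\gamma\ub}},\quad q:=1-(1-\rho)(1-q_0).
\]
\item[(b)] $X$ is a Hilbert space. Put $q:=\sqrt{1-\eta e/2}$.
\end{enumerate}
Then the following hold:
\begin{enumerate}
\item[(i)] The three sequences converge to $x^*$ if, and only if, $\alpha_kd(x_k,x_{k-1})\to0$.
\item[(ii)] Let $S$ bound the series \eqref{Sum}, and let $M:(0,\infty)\to\N$ be such that we have $\sum_{k\geq M(\varepsilon)}\alpha_kd^2(x_k,x_{k-1})<\varepsilon$ for all $\varepsilon>0$. Then
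\[
\forall\varepsilon>0\ \forall k\geq\left\lceil\frac{\log(1+2W/\varepsilon)}{1-q}\right\rceil+M(E\varepsilon^2)\ \big(d(x_k,x^*),d(y_k,x^*),d(z_k,x^*)<\varepsilon\big),
\]
where $E:=(1-q)^2/4$ and $W\geq d(x_0,x^*)+\sqrt S/(1-q)$.
\item[(iii)] If $\lambda:=q(1+2\alpha)<1$, then $d(x_k,x^*)\leq\lambda^{k/2}\max\{d(x_0,x^*),d(x_{-1},x^*)\}$ for all $k\in\N$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:contr}
d(x_{k+1},x^*)\leq q\,d(y_k,x^*).
\end{equation}
Write $a:=d(y_k,z_k)$, $b:=d(z_k,x^*)$ and $c:=d(y_k,x^*)$.

\textbf{Case (a).} Let $D:=(3+\gamma\ub)/2$. By $(C2)$ we have $r\leq1-4\eta e$, so Lemma \ref{lem:prox} with $(P2)$ gives $ra^2+Db^2\leq c^2$. By the Cauchy-Schwarz inequality,
\[
(b+ra)^2\leq(D^{-1}+r)(Db^2+ra^2)\leq q_0^2c^2.
\]
If $\rho_k\geq1$, then $d(x_{k+1},x^*)\leq b+ra\leq q_0c\leq qc$. If $\rho_k\leq1$, then $x_{k+1}=(1-\rho_k)y_k\oplus\rho_kz_k$, and the convexity of $d(\cdot,x^*)$ together with $\rho_k\geq1-\rho$ gives $d(x_{k+1},x^*)\leq(1-\rho_k)c+\rho_kq_0c\leq qc$.

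\textbf{Case (b).} Expanding the square and using Lemma \ref{lem:prox} with $(P3)$, we get
\[
c^2-\|x_{k+1}-x^*\|^2=\rho_k\left(c^2-b^2+(1-\rho_k)a^2\right)\geq\rho_k(2-3\eta e-\rho_k)a^2+\tfrac5{12}\rho_kb^2.
\]
By $(C2)$, we have $4\eta e\leq\rho_k\leq2-4\eta e$. The factor $2-3\eta e-\rho_k$ is thus at least $\eta e$, and it is at least $\frac14$ if $\rho_k\leq1$. So both coefficients on the right are at least $\eta e$. As $a^2+b^2\geq c^2/2$, we obtain \eqref{eq:contr}.

Now put $\delta_k:=\alpha_kd(x_k,x_{k-1})$ and $W_k:=d(x_k,x^*)+\delta_k$. Each of $x_k,y_k,z_k$ is within distance $W_k$ of $x^*$, and \eqref{eq:contr} gives
\begin{equation}\label{eq:rec}
W_{k+1}\leq qW_k+\delta_{k+1}.
\end{equation}
If $\delta_k\to0$, then \eqref{eq:rec} yields $W_k\to0$. The converse is clear, so (i) holds.

For (ii), note that $\delta_k^2\leq\alpha_kd^2(x_k,x_{k-1})$. Thus $\delta_k\leq\sqrt S$, and induction on \eqref{eq:rec} gives $W_k\leq W$ for all $k$. For $k\geq N:=M(E\varepsilon^2)$ we have $\delta_k<(1-q)\varepsilon/2$, so that
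\[
W_{N+j}\leq q^jW+(1-q^j)\frac\varepsilon2\quad\text{for all }j\in\N.
\]
This is less than $\varepsilon$ once $(1-q)j\geq\log(1+2W/\varepsilon)$.

Finally, $W_k\leq(1+\alpha)d(x_k,x^*)+\alpha d(x_{k-1},x^*)$. So \eqref{eq:contr} gives
\[
d(x_{k+1},x^*)\leq\lambda\max\{d(x_k,x^*),d(x_{k-1},x^*)\},
\]
and (iii) follows by induction.
\end{proof}

\begin{remark}
Since $\gamma\ub>1$, case (a) applies whenever $\rho_k\leq3/2$ for all $k$. It applies to all relaxation parameters allowed by $(C2)$ whenever $2\eta e(3+\gamma\ub)>1$.
\end{remark}

\section{Sharpness of the parameter conditions}\label{sec:sharp}

\subsection{Inertia combined with over-relaxation}

The region $\rho(1+2\alpha)<1$ from Corollary \ref{cor:main}, (iii) cannot be enlarged, regardless of the step sizes.

\begin{proposition}\label{prop:line}
Suppose that $\rho(1+2\alpha)\geq1$, and let $\gamma>0$ and $\beta_k\geq\ub>0$ be arbitrary. Then there is a minimization problem on $K=\R$, strongly convex with modulus $\gamma$, for which \eqref{RIPPA} has a cycle of length two with constant $\alpha_k\in[0,\alpha]$ and $\rho_k\in[1,1+\rho]$.
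\end{proposition}
\begin{proof}
Let $h(x):=\frac\gamma2x^2+(1+2\alpha)|x|/\ub$. Then $\Prox_{\beta_kh}(y)=\{0\}$ for $|y|\leq1+2\alpha$. Take $\alpha_k:=\alpha$, $\rho_k:=1+\frac1{1+2\alpha}$, $x_{-1}:=-1$ and $x_0:=1$. Inductively, $y_k=(-1)^k(1+2\alpha)$, $z_k=0$ and $x_{k+1}=(-1)^{k+1}$.
\end{proof}

\subsection{Over-relaxation under negative curvature}

We now show that the difference between the cases (a) and (b) of Theorem \ref{thm:cond} is genuine. The iteration will run around a geodesic triangle. In the hyperbolic plane, the proximal points would have to be the midpoints of the sides, which corresponds to $\rho_k=2$. Slightly stretching the first half of each side makes room for $\rho_k<2$.

\begin{theorem}\label{thm:cycle}
For every $\epsilon\in(0,1)$ there is a $c_0>0$ with the following property. For every $s\geq2$, there are a Hadamard surface $X$ with curvature in $[-1-\epsilon,-1+\epsilon]$, a continuous function $h:X\to\R$ which is strongly convex with modulus $\gamma=2$ and has a minimizer, and parameter sequences of period three with
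\[
\gamma\beta_k\geq s\qquad\text{and}\qquad1<\rho_k\leq2-\frac{c_0}s,
\]
such that \eqref{RIPPA} with $K=X$, $f(x,y)=h(y)-h(x)$ and $\alpha_k=0$ has a cycle of length three.
\end{theorem}
\begin{proof}
Indices $i,j$ range over $\{0,1,2\}$ and are read modulo $3$. The construction depends on a number $R\geq3$, which is chosen at the end.

\textbf{Step 1: A hyperbolic triangle.} Consider the hyperbolic plane, with metric tensor $g_0$ and distance $d_0$, and let $\varphi$ be the polar angle around a point $o$. Let $p_0,p_1,p_2$ be the points at distance $R$ from $o$ with angles $0,\frac\pi2,\pi$. Let $T_i:=[p_i,p_{i+1}]$, with midpoint $n_i$ and length $2\ell_i$. Then $n_2=o$, while $n_0$ and $n_1$ have angles $\frac\pi4$ and $\frac{3\pi}4$. For $i=0,1$, the triangle $o,n_i,p_i$ has a right angle at $n_i$, so that $\tanh d_0(o,n_i)=\tanh(R)/\sqrt2$. Hence for all $i$:
\[
d_0(o,n_i)<0.9\qquad\text{and}\qquad R-0.9\leq\ell_i\leq R.
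\]
Define two closed half-planes and a singleton by
\[
H_0:=\left\{\tfrac\pi4\leq\varphi\leq\tfrac{5\pi}4\right\},\qquad H_1:=\left\{\tfrac{3\pi}4\leq\varphi\leq\tfrac{7\pi}4\right\},\qquad H_2:=\{o\}.
\]
All three contain $o$, and $T_1\subseteq H_0$. For $i=0,1$, the side $T_i$ starts outside of $H_i$ and crosses the line $\partial H_i$ orthogonally at $n_i$.

Let $v_i\in[p_i,n_i]$ be the point at distance $1$ from $n_i$. Consider the distances from $v_i$ to $\partial H_0$, to $\partial H_1$ and, for $j\neq i$, to $v_j$ and to the line containing $T_j$. These are positive and continuous in $R\in[3,\infty]$, where $R=\infty$ corresponds to an ideal triangle. So there is an $r_0\in(0,\frac12]$, independent of $R$, such that the closed discs $D_i$ of radius $r_0$ around $v_i$ are pairwise disjoint, and $D_i$ misses $\partial H_0$, $\partial H_1$ and $T_j$ for $j\neq i$.

\textbf{Step 2: The surface.} Fix a smooth $\psi:[0,\infty)\to[0,1]$ which equals $1$ near $0$ and vanishes on $[r_0/2,\infty)$. For $\kappa>0$, let $X$ be the plane with the metric
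\[
g:=\Big(1+\kappa\sum_i\psi(d_0(\cdot,v_i))\Big)^2g_0,
\]
let $d$ be its distance, and put $\delta:=\frac23\kappa\int_0^\infty\psi$. We fix $\kappa$ so small that $\delta\leq0.1$ and that the curvature of $g$ lies in $[-1-\epsilon,-1+\epsilon]$. This can be done independently of $R$, because the isometry type of $(D_i,g)$ depends neither on $R$ nor on $i$. As $g=g_0$ outside of a compact set, $X$ is complete and hence a Hadamard surface.

Each $T_i$ is still a geodesic, up to parametrization. Indeed, inside $D_i$ it is the fixed point set of a reflection preserving $g$, and elsewhere the metric is unchanged near $T_i$. As geodesics in $X$ are minimizing, we get
\[
d(p_i,n_i)=\ell_i+3\delta\qquad\text{and}\qquad d(n_i,p_{i+1})=\ell_i.
\]
The metric is also unchanged near $\partial H_0$ and $\partial H_1$, so these remain geodesic lines. By the uniqueness of geodesics, all $H_i$ are convex in $X$. Moreover, $n_i$ is the nearest point of $H_i$ to every point of $[p_i,n_i]$. This is trivial for $i=2$ and follows from the orthogonality at $n_i$ for $i=0,1$.

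Let $\zeta_2:=o$ and, for $i=0,1$, let $\zeta_i\in[p_i,n_i]$ be the point at distance $\delta$ from $n_i$. Then $d(\zeta_i,o)\leq1$ for all $i$. Put $a_i:=d(p_i,\zeta_i)$. For $i=0,1$, we have $a_i=\ell_i+2\delta$ and $d(\zeta_i,p_{i+1})=\ell_i+\delta$. For $i=2$, these two lengths are $R+3\delta$ and $R$. Hence for all $i$:
\begin{equation}\label{eq:ai}
|a_i-R|\leq1,\qquad0<d(\zeta_i,p_{i+1})\leq a_i-\delta,\qquad d(p_i,H_i)=a_i+d(\zeta_i,H_i).
\end{equation}

\textbf{Step 3: The function.} Define constants, all independent of $R$, by
\[
C_2:=0,\quad L_2:=1,\qquad C_1:=2,\quad L_1:=\frac3\delta,\qquad C_0:=6+L_1,\quad L_0:=\frac{4+C_0}\delta.
\]
Let $h:=\max\{h_0,h_1,h_2\}$, where
\[
h_i(w):=d^2(w,\zeta_i)+L_i\big(d(w,H_i)-d(\zeta_i,H_i)\big)+C_i.
\]
By \eqref{CN} and the convexity of $H_i$, each $h_i$ is strongly convex with modulus $2$, and hence so is $h$. We have $h_i(\zeta_i)=C_i$. Using $\zeta_1,\zeta_2\in H_0$, $\zeta_2=o\in H_1$ and $d(\zeta_j,o)\leq1$, we further get
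\begin{align*}
h_0(\zeta_1),\,h_0(\zeta_2)&\leq4-L_0\delta+C_0=0,&h_1(\zeta_2)&\leq1-L_1\delta+2=0,\\
h_2(\zeta_0),\,h_2(\zeta_1)&\leq2,&h_1(\zeta_0)&\leq4+L_1+2=C_0.
\end{align*}
Therefore $h(\zeta_i)=C_i$ for all $i$. As $h\geq h_2\geq0=h(o)$, the point $o$ minimizes $h$.

\textbf{Step 4: The cycle.} Put $\beta_i:=a_i/L_i$ and $\rho_i:=d(p_i,p_{i+1})/a_i$, and extend both periodically. Let $w\in X$ and $t:=d(p_i,w)$. By \eqref{eq:ai} and the triangle inequality, $d(w,H_i)-d(\zeta_i,H_i)\geq a_i-t$. Consequently,
\begin{align*}
h(w)+\frac{t^2}{2\beta_i}&\geq d^2(w,\zeta_i)+C_i+\frac{2a_i(a_i-t)+t^2}{2\beta_i}\\
&\geq d^2(w,\zeta_i)+h(\zeta_i)+\frac{a_i^2}{2\beta_i}.
\end{align*}
This shows $\Prox_{\beta_ih}(p_i)=\{\zeta_i\}$. As $\zeta_i$ lies on the geodesic $T_i$, the choice of $\rho_i$ gives $\exp_{\zeta_i}((1-\rho_i)\exp_{\zeta_i}^{-1}p_i)=p_{i+1}$. Starting from $x_{-1}=x_0=p_0$ with $\alpha_k=0$, we therefore have $x_k=y_k=p_k$ and $z_k=\zeta_k$ for all $k\in\N$.

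Finally, choose $R:=1+L_0s/2\geq3$. Since $L_0$ is the largest of the $L_i$, \eqref{eq:ai} yields
\[
\gamma\beta_i\geq\frac{2(R-1)}{L_0}=s\qquad\text{and}\qquad1<\rho_i\leq2-\frac\delta{R+1}\leq2-\frac\delta{L_0s}.
\]
So the theorem holds with $c_0:=\delta/L_0$.
\end{proof}

\begin{remark}
The above bifunction is continuous, has a solution, and satisfies $(A2)$, $(A4)$ and $(A5)$ for every $\eta>0$. Condition \eqref{Sum} holds trivially. Choose
\[
\ub:=\frac s2,\qquad e:=1+\max_i\beta_i,\qquad\rho:=\max_i\rho_i-1,\qquad\eta:=\min\left\{\frac1{16},\frac{1-\rho}{4e}\right\}.
\]
Then $\frac1{\gamma-8\eta}\leq\frac23<1\leq\ub\leq\beta_k\leq e-1$, as well as $e\leq\frac1{4\eta}$ and $\rho\leq1-4\eta e$. So $(C1)^c$ and $(C2)$ hold, and the step sizes stay away from both endpoints. All hypotheses of \cite[Theorems 4.12 and 4.24]{DP2} are thus met, yet $\{x_k\}_k$ does not converge. Likewise, the bound $2-2/(3+\gamma\ub)$ in Theorem \ref{thm:cond}, (a) cannot be raised beyond $2-c_0/(\gamma\ub)$.
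\end{remark}

\end{document}
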